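# Duality and Rigidity of Convex Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chua and Tunçel proved that lifted semidefinite representability is closed under duality, and showed by an example that representability without auxiliary variables is not. We study how much of the closure property survives. Let $K\subset\mathbb R^d$, $d\ge 3$, be a pointed, closed, convex cone with nonempty interior. Assume that $K$ and its dual are both slices of semidefinite cones or, more generally, are both hyperbolic. We prove that $K$ is a second-order cone as soon as its extreme rays cover an open piece of its boundary. It follows that a class of hyperbolic cones closed under slicing and duality contains only polyhedral and second-order cones. Next we show that every irreducible component of the algebraic boundary of $K$ has degree $2^{O(d\log d)}$, and that degree $2^{\lfloor (d-1)/2\rfloor}$ occurs. Finally, we classify all such cones for $d\le4$.

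**Keywords:** semidefinite representations, duality, hyperbolic cones, doubly spectrahedral cones, dual varieties

**AMS Subject Classification:** 90C22, 90C25, 52A20, 14P10

## 1 Introduction, Motivation and Definitions

A cone is *proper* if it is pointed, closed and convex, with nonempty interior. Throughout, $K\subset\mathbb R^d$ is proper, $d\geq3$, and $K^*$ is its dual cone.

Following Chua and Tunçel [4], we call $K$ *$G$-representable* if $\operatorname{int}K=\mathcal L^{-1}(\operatorname{int}G)$ for some linear map $\mathcal L$. We say *SDP-representable* when $G$ is a semidefinite cone, and *SOCP-representable* when $G$ is a direct sum of second-order cones. No auxiliary variables are allowed. We use the term *second-order cone* up to linear isomorphism.

With auxiliary variables, representability by a self-dual cone passes from $K$ to $K^*$ [4, Corollary 2.4]. Without them it may not, because $K^*$ can have an unexposed face [4, Example 2.2]. We show that duality imposes much stronger restrictions, and that they persist for hyperbolic cones.

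A real form $p$ is *hyperbolic* in direction $e$ if $p(e)\ne0$ and $\lambda\mapsto p(x-\lambda e)$ has only real roots for every real $x$. The points for which all roots are nonnegative form a closed convex cone $\Lambda(p)$, and $p$ is hyperbolic in every direction interior to it [6]. Such cones are called *hyperbolic*. They include the SDP-representable cones, and a recent preprint [14] shows that the inclusion is strict.

**Definition 1.1.** *$K$ is* doubly hyperbolic *if both $K$ and $K^*$ are hyperbolic.*

Let $K$ be hyperbolic, and let $p_K$ be the squarefree form defining the Zariski closure of $\partial K$. Its irreducible factors are the *boundary factors* of $K$. Each boundary factor $p$ is hyperbolic in every direction in $\operatorname{int}K$, and $K$ is the intersection of the cones $\Lambda(p)$.

The *patch* of $p$ is the set of $x\in\partial K$ with $p(x)=0$ and $\nabla p_K(x)\neq0$. Near such a point, $\partial K$ coincides with $\{p=0\}$. Every patch is nonempty, so boundary factors are irreducible over $\mathbb C$. The union of the patches is dense in $\partial K$.

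For a doubly hyperbolic cone $K$, we prove the following.

- If the extreme rays of $K$ cover a nonempty relatively open subset of $\partial K$, then $K$ is a second-order cone (Theorem 3.1). This determines the largest class of hyperbolic cones closed under slicing and duality (Corollary 3.3).
- Every boundary factor has degree $2^{O(d\log d)}$ (Theorem 5.1), and exponential growth is unavoidable (Example 5.1). Without the assumption on $K^*$, these degrees are unbounded already for SDP-representable cones in $\mathbb R^3$.
- If $d=3$, then $K$ is polyhedral or a second-order cone. If $d=4$, exactly one further family appears, whose boundaries are chains or cycles of conical bands (Theorem 6.1).

Saunderson, Parrilo and Willsky [18] call a convex set *doubly spectrahedral* when it and its polar are SDP-representable. They proved that the convex hull of $SO(n)$ has this property and asked for a characterization. Other examples are polyhedral cones, homogeneous cones [3], and certain polar orbitopes [8]. Projective duality for the boundaries of convex sets was developed by Rostalski and Sturmfels [17] and by Sinn [19]. We know of no earlier degree bound or classification of the kind given here. Our results answer the question of [18] for $d\le4$; a classification for $d\ge5$ remains open.

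Section 2 records what hyperbolicity says about dual varieties, and Section 3 deduces rigidity. Sections 4 and 5 cover the dual varieties by conics and use these to bound degrees. Section 6 treats dimension four.

## 2 Dual Varieties of Boundary Factors

We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$ and use the same letter for a projective point and a representative. A point is *general* if it lies outside a suitable proper Zariski closed subset.

Let $Y\subsetneq\mathbb P^{d-1}$ be an irreducible complex variety of dimension $k$. For $y\in Y_{\rm reg}$, let $\widehat T_y$ be the tangent space to the affine cone over $Y$. The *conormal space* $N_y:=\widehat T_y^{\perp}$ has dimension $d-1-k$. Put
$$h_{x,e}(y):=\langle x,y\rangle/\langle e,y\rangle .$$
A point $y\in Y_{\rm reg}\setminus e^\perp$ is critical for $h_{x,e}$, with value $\lambda$, exactly when $x-\lambda e\in N_y$. For $x\in N_y$, write $H(y,x)$ for the Hessian of $h_{x,e}|_Y$ at $y$. Changing $e$ only rescales it. We call $x$ *nondegenerate* if $H(y,x)$ is nonsingular.

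The *dual variety* $Y^\vee$ is the closure of the union of the spaces $\mathbb P(N_y)$. We use the following standard facts [7, Chapter 1].

- $Y^{\vee\vee}=Y$.
- For $y\in Y_{\rm reg}$ and $x\in (Y^\vee)_{\rm reg}$, the point $x$ is conormal to $Y$ at $y$ if and only if $y$ is conormal to $Y^\vee$ at $x$.
- $Y^\vee$ is a hypersurface if and only if some conormal is nondegenerate.

For a boundary factor $p$, let $Y_p:=\{p=0\}^\vee$. This is the Zariski closure of the set of gradients $\nabla p(x)$ with $x$ in the patch. We call $\dim Y_p$ the *curvature rank* of $p$. It equals the number of nonzero principal curvatures at a general point of the patch, and it vanishes exactly when $p$ is linear.

The *localization* $q_y$ of a form $q$ at $y$ is the lowest nonzero homogeneous part of $v\mapsto q(y+v)$. The first lemma is classical.

**Lemma 2.1.** *Let $q$ be hyperbolic and let $y$ be real.*

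1. *$q_y$ is hyperbolic in every direction in $\operatorname{int}\Lambda(q)$.*
2. *The lineality space of $\Lambda(q_y)$ is $\{v:D_vq_y\equiv0\}$.*
3. *If $y\in\Lambda(q)$, then $\Lambda(q_y)$ is the tangent cone of $\Lambda(q)$ at $y$.*

*Proof.* For parts 1 and 2, see [1, §3] and [6]. The cone $\Lambda(q_y)$ contains $\Lambda(q)$ and $\mathbb Ry$, so it contains the tangent cone.

Conversely, let $v\in\operatorname{int}\Lambda(q_y)$ and let $\varepsilon\downarrow0$. The roots of $q(y+\varepsilon v-\lambda e)$ that tend to zero, divided by $\varepsilon$, tend to the roots of $q_y(v-\lambda e)$, which are positive. The other roots have positive limits. Hence $y+\varepsilon v\in\Lambda(q)$ for small $\varepsilon>0$. □

**Lemma 2.2.** *Let $K$ be hyperbolic, and let $Y=Y_p$ for a boundary factor $p$.*

1. *Every real point of $Y_{\rm reg}$ has a representative in $K^*$.*
2. *For real $x$ and $e\in\operatorname{int}K$, every nondegenerate critical point of $h_{x,e}$ on $Y_{\rm reg}\setminus e^\perp$ is real.*

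*Proof.* The conormal bundle over $Y_{\rm reg}$ is smooth and irreducible. Therefore its real points $(y,x)$ with $\nabla p(x)\ne0$ are dense among all its real points. For these pairs, $y$ is proportional to $\nabla p(x)$. By Lemma 2.1, the linear form $p_x=\langle\nabla p(x),\cdot\rangle$ has no zero in $\operatorname{int}K$. Thus $y\in\pm K^*$, and part 1 follows by taking limits.

A nondegenerate critical point $y(x)$, normalized by $\langle e,y(x)\rangle=1$, depends holomorphically on $x$. Its critical value $\lambda(x)$ satisfies $p(x-\lambda(x)e)=0$, so $\lambda(x)$ is real for real $x$. Criticality gives $y(x)=\nabla\lambda(x)$, which is therefore real as well. □

The next lemma brings in the hyperbolicity of $K^*$. It carries information from the patch, however small, to almost all real points of $Y_p$.

**Lemma 2.3.** *Let $K$ be doubly hyperbolic and let $p$ be a boundary factor. For every general real $y\in Y_p$, the cone $K\cap y^\perp$ spans $N_y$.*

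*Proof.* Write $K^*=\Lambda(q)$. Up to sign, the gradients along the patch lie in $\partial K^*$, so $q$ vanishes on $Y_p$. Let $\mu\geq1$ be its order of vanishing at a general point, and put
$$L_y:=\{v:D^\mu q(y)[v,\cdot,\dots,\cdot]=0\}.$$
This is the kernel of a matrix depending polynomially on $y$, so its dimension is the same at all general points. Since $D^{\mu-1}q$ vanishes on the cone over $Y_p$, differentiation gives $\widehat T_y\subseteq L_y$.

Take a general real $y$, represented in $K^*$ by Lemma 2.2. The dual of the tangent cone of $K^*$ at $y$ is $K\cap y^\perp$. Hence Lemma 2.1 gives
$$\operatorname{span}(K\cap y^\perp)=L_y^\perp\subseteq N_y. \tag{1}$$

Now let $x$ be a general point of the patch and let $y=\nabla p(x)$. Then $x\in N_y\subseteq\{p=0\}$, so all real points of $N_y$ near $x$ lie in $\partial K$. Equality therefore holds in (1) for this $y$. As $\dim L_y$ is constant at general points, equality holds for every general real $y$. □

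We isolate two properties that will pass to suitable subvarieties.

**Definition 2.1.** *An irreducible variety $Y\subsetneq\mathbb P^{d-1}$ with Zariski dense real points is* admissible *(for $K$) if the following hold.*

**(A1)** *For real $x$ and $e\in\operatorname{int}K$, all nondegenerate critical points of $h_{x,e}$ on $Y_{\rm reg}\setminus e^\perp$ are real.*

**(A2)** *There is a dense Zariski open set $Y^\circ\subseteq Y_{\rm reg}$ such that each real $y\in Y^\circ$ has a representative in $K^*$, and $H(y,x)\succ0$ for some $x\in K\cap N_y$.*

**Corollary 2.1.** *If $K$ is doubly hyperbolic, then every $Y_p$ is admissible.*

*Proof.* Lemma 2.2 gives (A1) and the first part of (A2). Since $Y_p^\vee$ is a hypersurface, $N_y$ contains nondegenerate elements for general $y$. If $y$ is also real, Lemma 2.3 lets us choose such an element $x$ in $K$. Then $h_{x,e}$ is nonnegative at the nearby real points of $Y_p$ and vanishes at $y$. Thus $H(y,x)\succ0$. □

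**Lemma 2.4.** *Let $Y$ be admissible, of positive dimension, and a hypersurface in its linear span. Then $Y^\vee$ is a quadric, and $Y$ is a smooth quadric in its span.*

*Proof.* By (A2), $Y^\vee$ is a hypersurface, say of degree $n$. Choose a general pair $(x,e)\in\mathbb R^d\times\operatorname{int}K$. The line $x-\lambda e$ meets $Y^\vee$ transversally at $n$ distinct values $\lambda_i$. Each $x-\lambda_ie$ is a nondegenerate conormal at some $y_i\in Y^\circ$, and transversality means that $\langle e,y_i\rangle\ne0$. By (A1), $y_i$ and $\lambda_i$ are real.

Modulo the linear forms vanishing on $Y$, the space $N_{y_i}$ is one-dimensional. By (A2), $x-\lambda_ie$ therefore agrees on $Y$ with a real multiple of an element of $K$. Consequently, $\lambda_i$ is the minimum or the maximum of $h_{x,e}$ on $Y^\circ(\mathbb R)$, and $n\le2$.

The case $n=1$ would make $Y$ a point. Finally, the dual of an irreducible quadric is a smooth quadric in its span. □

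## 3 Rigidity for Convex Cones

**Theorem 3.1.** *For a doubly hyperbolic cone $K\subset\mathbb R^d$, the following are equivalent:*

(i) *the extreme rays of $K$ cover a nonempty relatively open subset of $\partial K$;*

(ii) *some boundary factor has curvature rank $d-2$;*

(iii) *$K$ is a second-order cone.*

*Proof.* Assume (i). The open subset contains a general point $x$ of the patch of some factor $p$. With $y=\nabla p(x)$, the cone $K$ contains a real neighbourhood of $x$ in $N_y$. Since $x$ spans an extreme ray, $\dim N_y=1$. This gives (ii).

Assume (ii) holds for $p$. The hypersurface $Y_p$ is not a hyperplane, since its dual is not a point. By Corollary 2.1 and Lemma 2.4, $p$ is a nondegenerate quadratic form. Thus $\Lambda(p)$ is a second-order cone containing $K$.

By Lemma 2.3, the line $N_y$ contains a ray of $K$ for every general real $y\in Y_p$. These rays are dense in $\partial\Lambda(p)$, so $K=\Lambda(p)$. This gives (iii), which clearly implies (i). □

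**Corollary 3.1.** *A proper cone in $\mathbb R^3$ is doubly hyperbolic if and only if it is polyhedral or a second-order cone.*

*Proof.* Each curvature rank is $0$ or $1=d-2$, and a hyperbolic cone whose boundary factors are linear is polyhedral. The converse is clear. □

For instance, a general three-dimensional slice of $\mathbb S^4_+$ through its interior is bounded by an oval of a smooth quartic. Both this cone and its dual are facially exposed, so the obstruction in [4, Example 2.2] is absent. Still, the dual is not hyperbolic.

**Corollary 3.2.** *Every face of a doubly hyperbolic cone is doubly hyperbolic in its span. In particular, Theorem 3.1 applies to all faces of dimension at least three.*

*Proof.* A face $F$ of a hyperbolic cone is hyperbolic [12] and exposed [16]. Write $F=K\cap y^\perp$ with $y\in K^*=\Lambda(q)$. By Lemma 2.1, the dual of $F$ in its span is $\Lambda(q_y)$ modulo its lineality space. □

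**Corollary 3.3.** *Let $G$ be a proper hyperbolic cone. If every three-dimensional $G$-representable cone has a hyperbolic dual, then $G$ is polyhedral or a second-order cone. Hence these two families together form the largest class of proper hyperbolic cones closed under duality and under slices through the interior.*

*Proof.* Suppose $G$ has a nonlinear boundary factor $p$. Choose $x_0$ in its patch where the second fundamental form is nonzero, and choose $e\in\operatorname{int}G$.

Let $\mathcal U$ be the set of three-dimensional subspaces $V$ that meet $\operatorname{int}G$ and cut the patch in a projective arc of nonzero curvature. This set is open in the Grassmannian. It contains $\operatorname{span}\{e,x_0,z\}$ for a dense set of vectors $z$.

For $V\in\mathcal U$, Corollary 3.1 shows that $G\cap V$ is a second-order cone. Its quadratic form divides $p|_V$. By Bertini's theorem, $p|_V$ is irreducible for general $V$, so $\deg p=2$.

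It follows that $G\cap V=\Lambda(p)\cap V$ for all $V\in\mathcal U$, and density gives $G=\Lambda(p)$. Being pointed, $G$ is a second-order cone. Each of the two families is closed under both operations, which proves the last assertion. □

## 4 Conics on Admissible Varieties

We now consider arbitrary curvature rank. The argument has two precedents. One is the Dupin property of taut submanifolds [15] and its use in proving algebraicity [2]. The other is the principle that a map with real fibres cannot fold [11].

**Lemma 4.1.** *Let $Y$ be admissible, let $x$ be real, and let $M\subseteq Y^\circ(\mathbb R)$ be a connected semialgebraic analytic manifold. Suppose $x\in N_y$ and $\ker H(y,x)=T_yM$ for all $y\in M$. Then the Zariski closure $Y'$ of $M$ is admissible.*

*Proof.* The variety $Y'$ is irreducible of dimension $\dim M$. Property (A2) is inherited by restricting Hessians.

The hypotheses extend to a dense Zariski open set $Y''\subseteq Y'_{\rm reg}\cap Y_{\rm reg}$, on which $x\in N_y$ and $\ker H(y,x)=T_yY'$. Let $y'$ be a nondegenerate critical point of $h_{z,e}|_{Y'}$, where $z$ is real and $e\in\operatorname{int}K$.

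First suppose $y'\in Y''$. Choose holomorphic coordinates $(a,b)$ on $Y$ with $Y'=\{b=0\}$. Then $h_{x,e}=O(|b|^2)$, with nonsingular Hessian in $b$. The equation $\partial_bh_{x+\varepsilon z,e}=0$ has a solution $b=b(a,\varepsilon)=O(\varepsilon)$. Substituting it gives the function
$$\varepsilon\bigl(h_{z,e}(a,0)+O(\varepsilon)\bigr).$$
Hence, for small real $\varepsilon\neq0$, the function $h_{x+\varepsilon z,e}$ has a nondegenerate critical point on $Y$ that tends to $y'$ as $\varepsilon\to0$. These points are real by (A1), so $y'$ is real.

In general, nondegeneracy makes $z\mapsto y'(z)$ a holomorphic submersion. The preimage of $Y'\setminus Y''$ is therefore a proper analytic subset. Arbitrarily small real perturbations of $z$ thus move $y'$ into $Y''$, and we pass to the limit. □

**Proposition 4.1.** *Let $Y$ be admissible. For $y$ in a dense subset of $Y_{\rm reg}(\mathbb R)$, the space $T_yY$ is spanned by the tangents at $y$ of smooth real conics contained in $Y$.*

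*Proof.* We use induction on $k=\dim Y$; the case $k=0$ is trivial. Let $W_y$ be the span of the tangents in question. This family is semialgebraic, so it is locally a continuous vector bundle over a dense open set $U\subseteq Y^\circ(\mathbb R)$. We find a point with $W_y=T_yY$ near any given point of $U$.

Fix $e\in\operatorname{int}K$ and put $n=d-1$. The conormal bundle $\mathcal N=\{(y,x):x\in N_y\}$ has dimension $n$. Define
$$\Psi:\mathcal N\to\mathbb C^d/\mathbb Ce,\qquad\Psi(y,x)=x\bmod e.$$
The fibre over $x \bmod e$ consists of the critical points of $h_{x,e}$. If $Y$ is written locally as a graph $(u,\varphi(u))$ in the chart $\langle e,y\rangle=1$, then $\Psi$ takes the form
$$(u,\nu)\mapsto\bigl(-\nabla_u\langle\nu,\varphi(u)\rangle,\ \nu\bigr).$$
Thus $\ker D\Psi$ projects isomorphically onto $\ker H$, and $\det D\Psi=\pm\det H$.

By (A2), there is a local real analytic semialgebraic section $x_+(y)\in N_y$ with $H(y,x_+(y))\succ0$. On $\mathcal N(\mathbb R)$, consider the eigenvalues of $H(y,x)$ relative to $H(y,x_+(y))$. Choose $(y_0,x_0)$ where the number of distinct eigenvalues is locally maximal. Nearby, they are analytic functions of constant multiplicity.

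Fix one of them, $\kappa$, of multiplicity $m$. Adding $t\,x_+(y)$ to $x$ adds $t$ to every eigenvalue. After such a translation we may assume $\kappa(y_0,x_0)=0$, and then $R=\{\kappa=0\}$ is a smooth hypersurface. Along $R$, the differential $D\Psi$ has corank $m$, and
$$\det D\Psi=\kappa^m\cdot(\text{a nonvanishing function}). \tag{2}$$

We claim that $\ker D\Psi$ is everywhere tangent to $R$. Suppose this fails at some point. Near that point, $D\Psi(TR)=\operatorname{im}D\Psi$ along $R$, so $\Psi|_R$ has constant rank $n-m$. Choose real analytic coordinates $w_1,\dots,w_n$ on the target in which its image is $\{w_1=\dots=w_m=0\}$. For $i\le m$, the function $w_i\circ\Psi$ vanishes on $R$ together with its differential. Hence
$$w_i\circ\Psi=\kappa^2u_i .$$
The wedge product of the differentials $2\kappa u_i\,d\kappa+\kappa^2du_i$ is divisible by $\kappa^{2m-1}$. By (2), $m=1$ and $u_1$ does not vanish.

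So $\Psi$ is a fold: in real analytic coordinates it is $(t_1,t_2,\dots,t_n)\mapsto(\pm t_1^2,t_2,\dots,t_n)$. Some real point of the target then has a nonreal preimage at which $D\Psi$ is invertible. This contradicts (A1) and proves the claim.

By the claim, $\Psi|_R$ has constant corank $m$. Its local fibre through $(y_0,x_0)$ projects onto a connected $m$-dimensional manifold $M\subseteq U$ of critical points of $h_{x_0,e}$. The critical value is constant on $M$, hence zero. Thus $x_0\in N_y$ and $T_yM=\ker H(y,x_0)$ on $M$, and Lemma 4.1 applies.

Suppose there are at least two distinct eigenvalues. Then $m<k$, so induction gives $T_yM\subseteq W_y$ on a dense subset of $M$. By continuity, this also holds at $y_0$. Hence $W_{y_0}$ contains every eigenspace, and $W_{y_0}=T_{y_0}Y$.

Suppose instead that there is only one eigenvalue. Then $M$ is open in $Y^\circ(\mathbb R)$, so $x_0$ vanishes on $Y$. The same holds for $x-\kappa(y_0,x)x_+(y_0)$ for every nearby real $x\in N_{y_0}$. Consequently, $N_{y_0}$ is one-dimensional modulo the forms vanishing on $Y$, and $Y$ is a hypersurface in its span.

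By Lemma 2.4, $Y$ is then a smooth quadric. At a real point, each non-isotropic real tangent direction is tangent to a smooth real plane section. These directions span the tangent space. □

## 5 Degrees of Boundary Factors

We convert the conics into a degree bound by the method developed for Fano manifolds by Campana, Nadel, and Kollár, Miyaoka and Mori; see [10] and [9, Chapter V].

A rational curve $f:\mathbb P^1\to Z$ on a smooth complex projective variety is *free* if $f^*T_Z$ is globally generated. The canonical bundle $\omega_Z$ then has degree at most $-2$ on it. We need three published facts.

**(R1)** There is a countable union of proper subvarieties of $Z$ that contains every nonfree rational curve [9, II.3.11].

**(R2)** A chain of free rational curves can be deformed to morphisms from $\mathbb P^1$, keeping the image of one prescribed smooth point of the chain fixed [9, II.7.6], [5, Proposition 4.24].

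**(R3)** If $D$ is a nef divisor and $k=\dim Z$, then $h^0(Z,mD)=D^km^k/k!+O(m^{k-1})$ [5, Chapter 1].

**Theorem 5.1.** *Let $K\subset\mathbb R^d$ be doubly hyperbolic, and let $p$ be a boundary factor of curvature rank $k\ge1$. Then*
$$\deg p\le(2k^2)^k.$$
*In particular, for $d\geq4$, every boundary factor has degree at most $\bigl(2(d-3)^2\bigr)^{d-3}$.*

*Proof.* Put $Y=Y_p$. Choose a resolution $Z\to Y$ that is an isomorphism over $Y_{\rm reg}$ and on which $y\mapsto\widehat T_y$ extends to a morphism into the Grassmannian. Let $E$ be the pullback of the dual tautological bundle. It has rank $k+1$, is generated by $\mathbb C^d$, and has fibre $\mathbb C^d/N_y$ over $y\in Y_{\rm reg}$. Let $D=c_1(E)$, which is nef, and let $L$ be the pullback of $\mathcal O(1)$.

Two general elements of $\mathbb C^d$ become dependent in $E$ at exactly $c_k(E)$ points, all lying over $Y_{\rm reg}$. By biduality, these points correspond bijectively to the intersections of a general line with $\{p=0\}$. By Pieri's rule, $c_1(E)^k-c_k(E)$ is the pullback of a nonnegative combination of Schubert classes, each of which has nonnegative degree on $Z$. Therefore
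$$\deg p=c_k(E)\le D^k. \tag{3}$$

Next we bound the degree of $D$ on a conic. The map $\mathbb C^d\otimes\mathcal O_Z\to J^1(L)$ to the bundle of first jets factors through $E$. The induced map $E\to J^1(L)$ is an isomorphism over $Y_{\rm reg}$, and $\det J^1(L)=\omega_Z\otimes L^{k+1}$. Let $C$ be the strict transform of a smooth conic meeting $Y_{\rm reg}$. If $C$ is free, then
$$D\cdot C\le-2+2(k+1)=2k. \tag{4}$$

By Corollary 2.1, Proposition 4.1 and semialgebraic choice, there are analytic maps $\gamma_1(y,t),\dots,\gamma_k(y,t)$, defined for small $t$ and for $y$ in a nonempty open subset of $Y_{\rm reg}(\mathbb R)$, such that:

- each $\gamma_j(y,\cdot)$ parametrizes an arc of a smooth conic in $Y$, with $\gamma_j(y,0)=y$;
- the $k$ velocities at $t=0$ are linearly independent.

Starting from $y_0$, put $y_j=\gamma_j(y_{j-1},t_j)$. For small $t=(t_1,\dots,t_k)$, each map $(y_0,t)\mapsto y_j$ is a submersion, and $t\mapsto y_k$ is a local diffeomorphism.

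By (R1) and Fubini's theorem, we can fix $y_0$ so that, for almost all small $t$, the strict transforms of all $k$ conics are free. By (4), a Zariski dense set of points $y_k$ is thus joined to $y_0$ by chains of free curves of total $D$-degree at most $\delta:=2k^2$.

Suppose $D^k>\delta^k$. Vanishing to order greater than $m\delta$ at $y_0$ imposes at most $\binom{m\delta+k}{k}$ linear conditions on the sections of $mD$. By (R3), for large $m$ some nonzero section $\sigma$ satisfies them all.

The section $\sigma$ vanishes identically on every rational curve through $y_0$ of $D$-degree at most $\delta$. By (R2), our chains are limits of such curves, so $\sigma$ vanishes on them too. It therefore vanishes on a Zariski dense set, a contradiction. Hence $D^k\le\delta^k$, and (3) proves the first assertion.

For the second assertion, Theorem 3.1 gives $k\le d-3$ unless $K$ is a second-order cone, in which case $\deg p=2$. □

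The theorem concerns the individual factors; their number is unbounded even for polyhedral cones in $\mathbb R^3$. The next example shows that the exponent in the bound is optimal up to a logarithmic factor. It uses the tensor sum construction of Nie, Parrilo and Sturmfels [13].

**Example 5.1.** Let
$$K=\Bigl\{(t,u_1,\dots,u_k)\in\mathbb R\oplus(\mathbb R^2)^k:\ \sum_i\|u_i\|_2\le t\Bigr\}.$$
The dual cone is given by $\max_i\|v_i\|_2\le\tau$, so it is SDP-representable.

For $u=(a,b)$, put $A(u)=\begin{pmatrix}a&b\\ b&-a\end{pmatrix}$. Then $K$ is represented by
$$tI-\sum_{i=1}^k I\otimes\cdots\otimes A(u_i)\otimes\cdots\otimes I\succeq0 .$$
The determinant of this pencil is
$$\prod_{\epsilon\in\{\pm1\}^k}\Bigl(t-\sum_i\epsilon_i\|u_i\|_2\Bigr).$$
The polynomials $\|u_i\|_2^2$ are distinct primes of $\mathbb R[u]$. The Galois group of their square roots therefore permutes the $2^k$ roots transitively, and the determinant is irreducible.

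Thus $K\subset\mathbb R^{2k+1}$ has a boundary factor of degree $2^k$, and its curvature rank is $k$. Adding a half-line as a direct summand when $d$ is even, we obtain degree $2^{\lfloor(d-1)/2\rfloor}$ in every dimension $d\ge3$. □

We do not know whether $2^k$ is the best bound in Theorem 5.1.

## 6 Four-Dimensional Cones

Let $d=4$, and let $C$ be a compact base of $K$, viewed in an affine chart of $\mathbb P^3$.

A *quadric cone* is a real projective quadric of rank three that contains real lines, called its *rulings*. Its apex may lie at infinity. An ellipse on a quadric cone meets every ruling exactly once. The *band* between two distinct ellipses on a quadric cone is the union of the segments that join them along the rulings. The two ellipses may touch or cross.

A *cap* on an ellipse is either the flat disc it bounds, or the union of the segments joining it to a point outside its plane.

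**Definition 6.1.** *$C$ is* banded *if there are distinct ellipses $\Gamma_1,\dots,\Gamma_r$ such that $\partial C$ is the union of bands between consecutive ellipses, together with one of the following:*

- *a cap on $\Gamma_1$ and a cap on $\Gamma_r$, where $r\ge1$;*
- *a further band between $\Gamma_r$ and $\Gamma_1$, where $r\geq2$.*

**Theorem 6.1.** *For a proper cone $K\subset\mathbb R^4$, the following are equivalent:*

(i) *$K$ is doubly hyperbolic;*

(ii) *$K$ and $K^*$ are SDP-representable;*

(iii) *$K$ and $K^*$ are SOCP-representable;*

(iv) *$K$ is polyhedral, is a second-order cone, or has a banded base.*

*Proof.* The implications (iii) ⇒ (ii) ⇒ (i) are standard.

For (iv) ⇒ (iii), we need only treat a banded base $C$. Let $Q$ be the quadric cone carrying a band or a conical cap. All but finitely many real tangent planes of $Q$ are tangent to $\partial C$ at a smooth point. By continuity, all of them support $C$. So no interior point of $K$ lies on such a plane, and $K$ lies in a convex cone bounded by $Q$.

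Intersect these convex cones with the half-spaces of the flat caps. The result contains $K$, and its boundary contains $\partial K$, so it equals $K$. Hence $K$ is SOCP-representable.

Moreover, $C$ is the convex hull of finitely many ellipses and at most two points. Each ellipse imposes one second-order cone constraint on $K^*$, and each point imposes a linear inequality. Hence $K^*$ is SOCP-representable as well.

Now assume (i), and suppose $K$ is neither polyhedral nor a second-order cone. By Theorems 3.1 and 5.1, every nonlinear boundary factor of $K$ or $K^*$ has curvature rank one and defines a quadric cone. We call the quadric cones arising from $K$ *walls*. We call the conics dual to those arising from $K^*$ *ridges*.

By Lemmas 2.2 and 2.3 applied to $K^*$, each ridge is an ellipse in $\partial C$, and its general points have two-dimensional normal cones. Define the *ends* of a wall $Q$ to be the ridges lying on $Q$, together with the apex of $Q$ if it belongs to $C$.

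We claim that $Q$ has exactly two ends. By Lemma 2.3, all but finitely many rulings meet $C$ in a nondegenerate segment that is a face. After we discard finitely many more rulings, the endpoints vary analytically. On each remaining interval of rulings, an endpoint either stays at the apex or traces an arc of extreme points.

Consider such an arc. Its points are exposed [16], so each has a supporting plane besides the tangent plane of $Q$. Their normal cones thus have dimension at least two, and have disjoint relative interiors. They sweep out a three-dimensional subset of $\partial K^*$ consisting of planes tangent to the arc. Hence the dual variety of the Zariski closure of the arc is defined by a boundary factor of $K^*$. By biduality, that closure is a ridge, and it lies on $Q$. So both endpoints of a general segment lie on ends.

Conversely, every end meets a general segment in an endpoint. For the apex, this holds because $K$ lies in a convex cone bounded by $Q$. For a ridge, it holds because the interior points of a general segment are smooth points of $\partial C$, whereas general points of a ridge are not. Distinct ends meet a general ruling in distinct points. This proves the claim.

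Each wall therefore carries either a band between two ridges or a conical cap on one ridge, and this piece lies in $\partial C$.

Now apply the claim to $K^*$. A ridge $\Gamma$ lies on a wall $Q$ exactly when $Q^\vee\subset\Gamma^\vee$. The apex of $\Gamma^\vee$ is the plane of $\Gamma$, and it has a representative in $K^*$ exactly when that plane supports $C$. In that case the flat cap on $\Gamma$ lies in $\partial C$. Thus every ridge borders exactly two of the bands and caps we have found.

Since $K$ is not polyhedral, there is at least one ridge. Following adjacent pieces from it produces either a chain ending in two caps or a cycle of bands. Let $\Sigma\subseteq\partial C$ be their union, which is a closed set.

Outside a finite set, $\Sigma$ is a topological surface without boundary, because exactly two pieces are glued along each ridge. By invariance of domain, $\Sigma$ is open in $\partial C$ outside this finite set. A sphere with finitely many points removed is connected, so $\Sigma=\partial C$. Hence $C$ is banded. □

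Both alternatives in Definition 6.1 occur.

**Example 6.1.** Start with a solid circular cone. Cut off its tip by any plane missing the base, and attach a conical cap with apex just beyond an interior point of the new disc. If the apex is close enough to the disc, the body stays convex. Repeating this with tilted planes gives chains of arbitrary length, which need not have rotational symmetry.

The body $\{x^2+z^2\le1,\ y^2+z^2\le1\}$ gives a cycle. Its boundary consists of two bands, each joining the ellipses in the planes $x=y$ and $x=-y$. □
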